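# ON THE RESTARTED BFGS METHOD FOR DEGENERATE CONVEX QUADRATIC SPLINES: CYCLES, CHAOS, AND UNDECIDABLE TERMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A strictly convex quadratic program with simple bounds can be solved by minimizing a quadratic spline. The BFGS method with exact line search, restarted from the identity at each change of polyhedron, is known to terminate on nondegenerate problems. This work asks what the method can do on degenerate problems, in exact arithmetic. In two variables it terminates, or its directions become periodic with period dividing four. For every $p\ge3$ there is a problem in $2p+1$ variables with an attracting cycle of $p$ directions, so Akaike's zigzag theorem fails for splines on an open set of starting points. On suitably constructed problems, and from specially chosen starting points, the method reproduces exactly any iteration $\sigma\mapsto(W\sigma)_+$ with $W$ rational. It can therefore be chaotic, and there is a single rational problem for which it is undecidable whether the method terminates from a given rational starting point.

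## 1. INTRODUCTION

### Background

Consider the problem

$$\min\left\{\tfrac12x^TAx-b^Tx\right\}\quad\text{subject to }\ell\le x\le u, \tag{1.1}$$

where $A$ is symmetric positive definite and bounds may be infinite. Li and Swetits [7, 8] converted (1.1) into the unconstrained minimization of a strictly convex quadratic spline. Li [6] minimized this spline by conjugate gradients. Thomas [16] used the BFGS method, restarting whenever an iterate enters a new polyhedron, and proved linear convergence and, for nondegenerate solutions, finite termination.

In the experiments of [16], a common failure was that the iterates alternated between two polyhedra. Each step then triggers a restart, and the method becomes steepest descent. Thomas asked for a fuller analysis of this failure and suggested the theory of steepest descent as a starting point.

For a strictly convex quadratic, that theory is complete. By the theorem of Akaike [1] (see also Forsythe [5]), steepest descent with exact line search either terminates in one step, or its normalized gradients converge along the even and along the odd iterations. This suggests the following question.

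> Must a nonterminating run of the restarted method settle into a zigzag, or at least into some periodic pattern? Can one tell from the data whether a run will terminate?

Both answers are negative for degenerate problems. We show the following.

1. In two variables, a nonterminating run is eventually periodic in direction, with period dividing four (Proposition 2.2).
2. Every period $p\ge3$ occurs in $2p+1$ variables, for an open set of starting points and an open set of matrices $A$, with $b$ and the bounds fixed (Theorem 3.3).
3. Every iteration $\sigma_{k+1}=(W\sigma_k)_+$ with rational $W$ is simulated exactly by the method on some rational problem, from suitable starting points. The Hessians of the spline can be taken to have condition numbers arbitrarily close to one (Theorem 3.4).
4. On one fixed problem, the method can follow any prescribed binary sequence of signs (Theorem 3.5). On another, its termination is undecidable (Theorem 3.6).

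In the runs of items 2–4 every step is a restart. These results therefore also hold for steepest descent with exact line search.

### Earlier Work

Chaos has been observed for gradient methods on quadratics when the exact step is replaced by a lagged one [4]. Periodic orbits of cyclic steepest descent on quadratics are given in [9]. Recent counterexamples for BFGS with exact line search prescribe one trajectory and fit a smooth function to it [10, 17]. Here one function with finitely many quadratic pieces must carry all trajectories of a given dynamical system.

That piecewise linear iterations can simulate Turing machines is due to Siegelmann and Sontag [13], among others; see [2] for undecidability results. Šíma and Orponen [14] simulated space-bounded computations by symmetric networks with a Lyapunov function. Hardness results for gradient methods with prescribed steps are given in [3] for online problems and in [15] for objectives given by circuits. Our simulation of counter machines by the map $(W\sigma)_+$ is of this standard kind, and the device of pairing each row of $W$ with its negative is familiar from neural networks [12].

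To our knowledge, the new step is an exact simulation, for unbounded time, under three simultaneous restrictions: the objective is strictly convex, it is the spline of a problem (1.1), and every step length is determined by an exact line search.

### Simply Bound Quadratic Programs

Let $\|\cdot\|$ be the Euclidean norm and $(v)_+$ the componentwise positive part. Fix $0<\alpha<1/\|A\|$ and put $E=I-\alpha A$, $h=\alpha b$. The spline of Li and Swetits is

$$\Phi(x)=\tfrac12x^T(E-E^2)x-x^TEh+\tfrac12\|(\ell-Ex-h)_+\|^2+\tfrac12\|(Ex+h-u)_+\|^2. \tag{1.2}$$

Its minimizer is the solution $x^*$ of (1.1). The hyperplanes $(Ex+h)_i=\ell_i$ and $(Ex+h)_i=u_i$ cut $\mathbf R^n$ into polyhedra, on each of which $\Phi$ is quadratic.

All our examples take $\alpha=1$ and have the form

$$\min\left\{\tfrac12x^TAx\right\}\quad\text{subject to }x_i\le0\ \ (1\le i\le N),\qquad A=I-E,\quad 0\prec E\prec I. \tag{1.3}$$

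With $E_i$ the $i$th row of $E$, the spline is then

$$\Phi(x)=\tfrac12x^T(E-E^2)x+\tfrac12\sum_{i=1}^N(E_ix)_+^2. \tag{1.4}$$

The solution $x^*=0$ is degenerate, since every bound is active with multiplier zero. The gradient $\nabla\Phi$ is positively homogeneous, so every run can be scaled to lie as close to $x^*$ as we wish.

### Example

The line search will be controlled by a small piece of geometry. Follow the closed path

$$0\ \to\ y_1=(1,1,0)\ \to\ y_2=(1,1,1)\ \to\ y_3=(0,1,1)\ \to\ 0.$$

Each of its four segments is orthogonal to the next:

$$y_1^T(y_2-y_1)=(y_2-y_1)^T(y_3-y_2)=(y_3-y_2)^Ty_3=0. \tag{1.5}$$

This is the relation that an exact line search imposes on consecutive steepest descent steps. It depends only on the Gram matrix

$$\Gamma=(y_m^Ty_{m'})=\begin{bmatrix}2&2&1\\2&3&2\\1&2&2\end{bmatrix}, \tag{1.6}$$

which has positive entries and eigenvalues $1$ and $3\pm2\sqrt2$. These eigenvalues lie in $(1/6,6)$. In Section 3, each number in a computation travels once around its own copy of this path.

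## 2. ALGORITHM

### Implementation

Let $\xi_i(x)$ be $-1$, $0$ or $1$ according as $(Ex+h)_i\le\ell_i$, $\ell_i<(Ex+h)_i<u_i$ or $(Ex+h)_i\ge u_i$. The *restarted BFGS method* of [16] begins with a point $x_1$ and $B_1=I$. It stops if $\nabla\Phi(x_k)=0$. Otherwise $x_{k+1}$ minimizes $\Phi$ on the ray from $x_k$ in the direction $-B_k^{-1}\nabla\Phi(x_k)$.

Write $s_k=x_{k+1}-x_k$ and $g_k=\nabla\Phi(x_k)$. If $\xi(x_{k+1})\neq\xi(x_k)$, the method restarts with $B_{k+1}=I$. If $\xi(x_{k+1})=\xi(x_k)$, it sets

$$B_{k+1}=B_k+\frac{(g_{k+1}-g_k)(g_{k+1}-g_k)^T}{(g_{k+1}-g_k)^Ts_k}-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}. \tag{2.1}$$

All computations are exact. The iterates converge to $x^*$ for every problem (1.1) [16, Theorem 3.9].

**LEMMA 2.1** *Let $\Phi$ be given by (1.4). Suppose that, as long as $x_k\ne0$,*

$$x_{k+1}=x_k-\lambda_k\nabla\Phi(x_k),\qquad \lambda_k>0,\qquad \nabla\Phi(x_{k+1})^T\nabla\Phi(x_k)=0.$$

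*Suppose also that whenever $x_{k+1}\neq0$ there is an $i\le N$ with $E_ix_k>0>E_ix_{k+1}$. Then $\{x_k\}$ is the sequence generated from $x_1$ by the restarted BFGS method, and also by steepest descent with exact line search.*

*Proof.* By strict convexity, the orthogonality condition characterizes the minimizer on the ray. The sign change gives $\xi(x_{k+1})\ne\xi(x_k)$, so $B_k=I$ for all $k$ by induction. ∎

### Two Variables

Planar examples can show only a small part of what is possible.

**PROPOSITION 2.2** *Let $n=2$. On any problem (1.1), either the restarted BFGS method terminates, or the sequence $(x_k-x^*)/\|x_k-x^*\|$ is eventually periodic with period dividing four.*

*Proof.* Suppose the method does not terminate. For large $k$, every polyhedron containing $x_k$ contains $x^*$.

Suppose that (2.1) is used at such a step, and let $G$ be the Hessian on a polyhedron containing $x_k$ and $x_{k+1}$. The line search gives $(x_{k+1}-x^*)^TGs_k=0$. The secant equation $B_{k+1}s_k=Gs_k$ gives $s_{k+1}^TGs_k=0$. In the plane, $s_{k+1}$ is then parallel to $x_{k+1}-x^*$, so $x_{k+2}=x^*$. This is a contradiction.

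Hence all late steps are restarts, and the gradients alternate between two fixed orthogonal lines. Near $x^*$, the map $v\mapsto\nabla\Phi(x^*+v)$ is injective and positively homogeneous. The direction of $g_k$ therefore determines that of $x_k-x^*$ and that of $g_{k+1}$. Two steps define a map of a set of at most two directions into itself, and its orbits eventually have period one or two. ∎

## 3. ASYMPTOTIC BEHAVIOR

The splines (1.4) are special, because the one matrix $E$ supplies both the quadratic part and the hyperplanes. We first show that they contain a much more flexible family. We then build our examples in that family.

**LEMMA 3.1** *Every rational positive semidefinite matrix has the form $L^TL$ with $L$ rational, not necessarily square. Every rational matrix with orthonormal columns can be completed to a rational orthogonal matrix.*

*Proof.* For the first statement, use symmetric Gaussian elimination and write each pivot as a sum of four rational squares. For the second, map the columns to the coordinate vectors one at a time by Householder reflections, which are rational. ∎

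**LEMMA 3.2** *Let $\mu<1$, $\mu\neq0$, and for $v=(r,z)\in\mathbf R^{d_1}\times\mathbf R^{d_2}$ let*

$$f(v)=\tfrac12(1-\mu)\|r\|^2+\tfrac12\|z\|^2+\tfrac12\sum_{i=1}^N(a_i^Tv)_+^2. \tag{3.1}$$

*Assume that the $z$-components of $a_1,\dots,a_N$ are linearly independent. Then there are a problem (1.3), a number $t>0$ and a matrix $J$ with $J^TJ=I/t$ such that the eigenvalues of $t(E-E^2)$ lie in $\{1-\mu,1\}$ and*

$$E_i^T=Ja_i\quad(i\le N),\qquad t\nabla\Phi(Jv)=J\nabla f(v)\quad\text{for all }v. \tag{3.2}$$

*Either one of the following can be required in addition.*

(a) *If $\mu$ and the $a_i$ are rational, then $E$, $J$ and $t$ are rational.*

(b) *$n=d_1+2d_2$, and in suitable orthonormal coordinates $(v,v')\in\mathbf R^{d_1+d_2}\times\mathbf R^{d_2}$ we have $t\Phi=f(v)+\frac12\|v'\|^2$.*

*Proof.* Choose a small $\tau>0$ and a number $e<1$ close to $1$ with

$$e(1-e)=(1-\mu)\tau(1-\tau),$$

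and put $1/t=\tau(1-\tau)$. If $\mu$ is rational, both numbers can be rational. Indeed, the equation is solved by

$$\tau=\frac{\beta-(1-\mu)}{\beta^2-(1-\mu)},\qquad e=1-\beta\tau,$$

and $\tau$ decreases to $0$ as the rational number $\beta$ tends to $1-\mu$ from the appropriate side.

Let $P$ and $Q$ have as columns the $r$-components and the $z$-components of the $a_i$. Put $Q^+=(Q^TQ)^{-1}Q^T$ and

$$R=I-\frac{P^TP}{te^2}-\frac{Q^TQ}{t(1-\tau)^2},\qquad X=\frac{(Q^+)^TRQ^+}{\tau^{-2}-(1-\tau)^{-2}}.$$

As $\tau\to0$ we have $R\to I$ and $X=O(\tau^2)$, while $1/t\sim\tau$. Thus $0\preceq X\preceq I/t$ for small $\tau$. Choose matrices with

$$L_1^TL_1=I_{d_1}/t,\qquad L_2^TL_2=I_{d_2}/t-X,\qquad L_3^TL_3=X.$$

Take them rational in case (a), by Lemma 3.1, and square in case (b). With conforming blocks, set

$$L=\begin{bmatrix}L_1&0\\0&L_2\\0&L_3\end{bmatrix},\qquad D=\operatorname{diag}\big(eI,(1-\tau)I,\tau I\big),\qquad F=D^{-1}L\,[a_1\ \cdots\ a_N].$$

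Then $L^TL=I/t$ and

$$F^TF=\frac{P^TP}{te^2}+\frac{Q^T(I/t-X)Q}{(1-\tau)^2}+\frac{Q^TXQ}{\tau^2}=I.$$

Let $O$ be an orthogonal matrix, rational in case (a), whose first $N$ columns are those of $F$. Define

$$E=O^TDO,\qquad J=O^TL.$$

Then $0\prec E\prec I$, and for $i\le N$ the $i$th column of $E$ is $O^TLa_i=Ja_i$. In particular, $E_iJv=a_i^Tv/t$. Moreover,

$$t(D-D^2)=\operatorname{diag}\big((1-\mu)I,I,I\big),\qquad\text{so}\qquad t(E-E^2)Jv=J\big((1-\mu)r,z\big).$$

Substituting these relations in the gradient of (1.4) gives (3.2).

In case (b), $L_1$ is invertible, so $t(E-E^2)$ is the identity on the orthogonal complement of the range of $J$. The vectors $E_i^T$, $i\le N$, lie in that range. Since $\sqrt tJ$ is an isometry, the stated form of $t\Phi$ follows. ∎

### Stable Cycles

**THEOREM 3.3** *For every $p\ge3$ there are a problem (1.3), with $n=2p+1$ and $N=p$, and a nonempty open cone of starting points from which the restarted BFGS method behaves as follows. It never terminates, it restarts at every step, and it visits $p$ distinct polyhedra in cyclic order. The directions $x_k/\|x_k\|$ converge to a cycle of period exactly $p$. The same conclusions hold for all symmetric matrices sufficiently close to $A$.*

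*Proof.* Take orthonormal vectors $e_0,e_1,\dots,e_p$ in $\mathbf R^{2p+1}$. The index $s$ runs through $1,\dots,p$ cyclically. For small $\eta>0$, put

$$w=e_0+e_1+\dots+e_p,\qquad a_s=\tfrac12e_s-e_{s+1}-\eta w,$$

$$f_\delta(x)=\tfrac12\|x\|^2+\frac\delta2\Big(\eta(\tfrac12-\eta)(w^Tx)^2+\sum_s(a_s^Tx)_+^2\Big).$$

The vector $w$ and the $p$ vectors $\frac12e_s-e_{s+1}$ are linearly independent. Apply Lemma 3.2(b) on their span, with $r$ the coordinate along $w$. It shows that for each $\delta>0$ the function $f_\delta$ is, up to a positive factor and an orthogonal change of variables, a spline (1.4).

Write $\nabla f_\delta(x)=x+\delta H(x)$. We have $a_s^Te_s=\frac12-\eta>0$ and $a_s^Te_j\le-\eta$ for $j\in\{1,\dots,p\}\setminus\{s\}$. Near the ray through $e_s$, therefore, $H$ is linear, with matrix

$$H_s=\eta(\tfrac12-\eta)ww^T+a_sa_s^T,\qquad H_se_s=(\tfrac12-\eta)(\tfrac12e_s-e_{s+1}). \tag{3.3}$$

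Let $z$ be a unit vector near $e_s$. A gradient step of length $1-\delta\beta$ leads from $z$ to $\delta y$, where

$$y=\beta z-(1-\delta\beta)H(z).$$

By homogeneity, the line search condition is

$$\big(z+\delta H(z)\big)^T\big(y+\delta H(y)\big)=0. \tag{3.4}$$

At $\delta=0$ its solution is $\beta=z^TH(z)$, and the derivative of the left side in $\beta$ is $1$. At $\delta=0$ and $z=e_s$, (3.3) gives $y=(\frac12-\eta)e_{s+1}$, near which $H$ is again linear. By the implicit function theorem, the new direction $S_\delta(z)=y/\|y\|$ is a smooth function of $(z,\delta)$ near $(e_s,0)$. Also $S_0(e_s)=e_{s+1}$.

We next show that this cycle of $S_0$ is attracting. For $\delta=0$, the derivative of $y$ at $e_s$ in a direction $q\perp e_s$ is

$$2(q^TH_se_s)e_s+(e_s^TH_se_s)q-H_sq.$$

To obtain $DS_0(e_s)q$, divide by $\frac12-\eta$ and project orthogonally to $e_{s+1}$. As $\eta\to0$, the resulting linear map tends to the map $K_s$ on $e_s^\perp$ given by

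$$K_se_{s+1}=-e_s,\qquad K_sq=\tfrac12q\quad\text{for }q\perp e_s,e_{s+1}.$$

Thus $\|K_s\|=1$. Since $p\ge3$, we have $e_{s+2}\ne e_s$. The product $K_{s+1}K_s$ therefore sends $e_{s+1}$ to $-\frac12e_s$, sends $e_{s+2}$ to $-\frac12e_{s+1}$, and multiplies the remaining orthogonal directions by $\frac14$. Its norm is $\frac12$.

Fix $\eta>0$ so small that the derivative of the $p$th iterate of $S_0$ at $e_1$ has norm less than one. For small $\delta>0$, the map $S_\delta$ then has an attracting cycle of period $p$ close to $e_1,\dots,e_p$. Near its $s$th point, $a_s^Tx>0$ and all other $a_j^Tx$ are negative. Lemma 2.1 applies to every orbit that starts close enough to the cycle.

Finally, the cycle avoids all the hyperplanes, so near it the step depends smoothly on the point and on $A$. An attracting cycle of this kind persists under small changes of $A$. ∎

### Exact Simulation

For a $d\times d$ matrix $W$ and $\sigma_0\in\mathbf R^d$, consider

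$$\sigma_{k+1}=(W\sigma_k)_+,\qquad k\ge0. \tag{3.5}$$

No symmetry or stability is assumed of $W$.

**THEOREM 3.4** *Let $W$ be rational and let $0<\varepsilon<1$. There are a problem (1.3) with rational $A$, rational numbers $t,\nu>0$, and a rational matrix $\Lambda$ with the following properties. All Hessians of $t\Phi$ have their eigenvalues in $[1-\varepsilon,1+\varepsilon]$. For each $\sigma_0$ there is a starting point $x_1$, given by a continuous piecewise linear function of $\sigma_0$ with rational coefficients, from which the restarted BFGS method satisfies:*

(a) *every step is a steepest descent step with step length $t$;*

(b) *$x_k=0$ if and only if $\sigma_{k-1}=0$;*

(c) *$\Lambda x_k=\nu^k\sigma_k$, and $\|x_k\|\le C\nu^k\|\sigma_{k-1}\|$ for a constant $C$;*

(d) *for $1\le l\le d$, the sign of $(W\sigma_k)_l$ is the sign of $E_{i(k,l)}x_k$, where the index $i(k,l)\le N$ depends only on $l$ and on $k$ modulo $5$.*

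*Proof.* We construct a function (3.1), exhibit its steepest descent trajectories, and apply Lemma 3.2.

*Constants.* Choose rational numbers $\kappa>1$ and $\mu>0$ with

$$6(\kappa^2-1)+4\kappa^2\mu\le\varepsilon.$$

Put $c=(\kappa^2-1)/2$, $\kappa_1=1$ and $\kappa_2=\kappa_3=\kappa$. Choose a rational $\rho>0$ with $\rho^2\kappa^2\le c/6$. Then choose a rational $\nu>0$ so small that

$$\omega:=\mu\rho^2/\nu^2\ge\|W\|^2.$$

By Lemma 3.1 there is a rational $W'$ with $W^TW+W'^TW'=\omega I$. Let $V$ be the $M\times d$ matrix obtained by stacking $W$, $W'$, $-W$, $-W'$ in that order. Since $(q)_+-(-q)_+=q$,

$$V^T(V\sigma)_+=\omega\sigma\quad\text{for all }\sigma\in\mathbf R^d,\qquad \|V\|^2=2\omega. \tag{3.6}$$

*The function.* Below, $j$ is an integer modulo $5$, called a *layer*, and $m\in\{1,2,3\}$. The variable $r\in\mathbf R^{15d}$ consists of fifteen *registers* $r_{j,m}\in\mathbf R^d$. Let $U_{j,m}\sigma$ be the vector $(r,0)$ that has $\sigma$ in register $(j,m)$ and zero in the others. For $\theta\in\mathbf R^M$, let $\theta'$ denote its first $d$ components.

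We choose rational matrices $Y_{j,m}$, each with $M$ columns in the space of the variables $(r,z)$, such that:

- the $r$-component of $Y_{j,m}\theta$ is that of $\rho\kappa_mU_{j,m}\theta'$;
- $Y_{j,m}^TY_{j',m'}$ equals $c\,\Gamma_{mm'}I$ if $j=j'$, and $0$ otherwise;
- the $z$-components of all $15M$ columns are linearly independent.

To see that this is possible, note that the first two conditions prescribe the Gram matrix of the $z$-components. It is block diagonal, with $3\times3$ blocks $c\Gamma$ or $c\Gamma-\rho^2\operatorname{diag}(\kappa_m^2)$. These blocks are positive definite by (1.6) and the choice of $\rho$, so Lemma 3.1 supplies the $z$-components.

Put

$$Z_{j,m}=\frac{\nu\kappa_m}{\rho}\,U_{j-1,m}V^T-Y_{j,m}. \tag{3.7}$$

Let $f$ be the function (3.1) whose vectors $a_i$ are the $N=15M$ columns of these matrices. Their $z$-components are linearly independent, and

$$\nabla f(v)=v-\mu(r,0)+\sum_{j,m}Z_{j,m}(Z_{j,m}^Tv)_+. \tag{3.8}$$

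*The trajectory.* For $k\ge1$ define

$$\theta_k=\nu^k(V\sigma_{k-1})_+,\qquad v_k=Y_{k,3}\theta_k+Y_{k+1,2}\theta_{k+1}+Y_{k+2,1}\theta_{k+2}. \tag{3.9}$$

By (3.5) and (3.6),

$$\theta_k'=\nu^k\sigma_k,\qquad \theta_{k+1}=(\nu V\theta_k')_+,\qquad V^T\theta_{k+1}=\nu\omega\,\theta_k'. \tag{3.10}$$

It follows that $v_k=0$ if and only if $\theta_k=0$, and this holds if and only if $\sigma_{k-1}=0$.

We claim that

$$\nabla f(v_k)=v_k-v_{k+1}. \tag{3.11}$$

For each $m$, the only register $(\cdot,m)$ of $v_k$ that can be nonzero is in layer $k+3-m$. If $j\not\equiv k+4-m$, then

$$Z_{j,m}^Tv_k=-Y_{j,m}^Tv_k\le0, \tag{3.12}$$

because $\Gamma$ and the $\theta$'s have nonnegative entries.

Now let $j=k+4-m$. Register $(j-1,m)$ of $v_k$ contains $\rho\kappa_m\theta'_{j-1}$. For $m=2,3$, the part of $v_k$ in layer $j$ is $Y_{j,m-1}\theta_j$, and $c\Gamma_{m,m-1}=2c=\kappa_m^2-1$. For $m=1$, that part is zero, and so is $\kappa_m^2-1$. In all three cases,

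$$Z_{j,m}^Tv_k=\kappa_m^2\,q-(\kappa_m^2-1)(q)_+,\qquad q=\nu V\theta'_{j-1}. \tag{3.13}$$

The components of this vector have the same signs as those of $q$, and its positive part is $(q)_+=\theta_j$.

By (3.7), (3.10) and $\nu^2\omega=\mu\rho^2$, the sum in (3.8) at $v=v_k$ is therefore

$$\sum_{m=1}^3\Big(\mu\rho\kappa_m\,U_{k+3-m,m}\,\theta'_{k+3-m}-Y_{k+4-m,m}\,\theta_{k+4-m}\Big).$$

The first terms add up to $\mu$ times the register part $(r,0)$ of $v_k$. The second terms add up to $-v_{k+1}$. This proves (3.11).

*The line search.* By (3.9),

$$v_k-v_{k+1}=Y_{k,3}\theta_k+(Y_{k+1,2}-Y_{k+1,3})\theta_{k+1}+(Y_{k+2,1}-Y_{k+2,2})\theta_{k+2}-Y_{k+3,1}\theta_{k+3}.$$

This vector occupies layers $k,\dots,k+3$, and $v_{k+1}-v_{k+2}$ occupies layers $k+1,\dots,k+4$. Distinct layers are orthogonal, and $k\not\equiv k+4$. The three common layers contribute

$$c(\Gamma_{23}-\Gamma_{33})\|\theta_{k+1}\|^2,\qquad c(\Gamma_{12}-\Gamma_{13}-\Gamma_{22}+\Gamma_{23})\|\theta_{k+2}\|^2,\qquad c(\Gamma_{12}-\Gamma_{11})\|\theta_{k+3}\|^2$$

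to the inner product. Each is zero by (1.5). Hence

$$\nabla f(v_{k+1})^T\nabla f(v_k)=0. \tag{3.14}$$

*The restarts.* Suppose $v_{k+1}\ne0$, so that some component $(\theta_{k+1})_i$ is positive. By (3.13), the $i$th component of $Z_{k+1,3}^Tv_k$ is positive. By (3.12) applied at $v_{k+1}$,

$$Z_{k+1,3}^Tv_{k+1}=-c\,\Gamma_{33}\,\theta_{k+1},$$

whose $i$th component is negative.

*Transfer to the spline.* Apply Lemma 3.2(a) and put $x_k=Jv_k$. By (3.2) and (3.11), $x_{k+1}=x_k-t\nabla\Phi(x_k)$. The orthogonality (3.14) and the sign changes carry over, since $J^TJ=I/t$. Lemma 2.1 shows that $\{x_k\}$ is the run of the restarted BFGS method, which proves (a) and (b).

For (c), recover $v_k=tJ^Tx_k$, add its five registers $(j,3)$, and divide by $\rho\kappa$. This defines $\Lambda$. The bound on $\|x_k\|$ follows from (3.9). Statement (d) is (3.13) with $m=3$.

It remains to bound the Hessians. By (3.6), the matrix formed by the first terms of (3.7) has squared norm at most $2\kappa^2\mu$. The matrix formed by the $Y_{j,m}$ has squared norm at most $6c$. Thus

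$$\Big\|\sum_ia_ia_i^T\Big\|\le4\kappa^2\mu+12c\le\varepsilon.$$

Each Hessian of $t\Phi$ is $t(E-E^2)$ plus a sum of some of the matrices $tJa_ia_i^TJ^T$. Its eigenvalues therefore lie in $[1-\mu,1+\varepsilon]\subset[1-\varepsilon,1+\varepsilon]$. ∎

### Chaos and Undecidability

**THEOREM 3.5** *There are a rational problem (1.3) and indices $i(k)\le N$, depending only on $k$ modulo $5$, with the following property. For every sequence of signs $\epsilon_k\in\{-1,1\}$, there is a starting point from which the restarted BFGS method never terminates and*

$$\operatorname{sign}(E_{i(k)}x_k)=\epsilon_k\qquad\text{for all }k\ge1.$$

*In particular, the sequence of polyhedra visited need not be eventually periodic. For some starting points, the directions $x_k/\|x_k\|$ have uncountably many limit points.*

*Proof.* Apply Theorem 3.4 to

$$W=\begin{bmatrix}1&0&0\\-2&3&3\\2&-3&-3\end{bmatrix},\qquad \sigma_0=\big(1,\ (w_0+2)/3,\ 0\big)^T,$$

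and put $w_k=(W\sigma_k)_2$. Then

$$\sigma_{k+1}=\big(1,(w_k)_+,(-w_k)_+\big)^T,\qquad w_{k+1}=3|w_k|-2.$$

The inverse branches $w\mapsto\pm(w+2)/3$ are contractions of $[-1,1]$ onto $\pm[\frac13,1]$. By nested intervals, every sequence of signs is realized by some $w_0\in[-1,1]$. Since $\sigma_k$ never vanishes, parts (b) and (d) of Theorem 3.4 give the first statement.

If the sign sequence contains every finite word, then $\{w_k\}$ is dense in the invariant Cantor set. By part (c), the sequence $\nu^{-k}x_k$ is bounded, and $\Lambda$ maps its limit points onto an uncountable set of vectors with first component $1$. These limit points therefore lie on uncountably many rays. ∎

A *two-counter machine* has two nonnegative integer counters and finitely many instructions. An *increment* adds one to a counter and passes to a specified instruction. A *test* passes to one instruction if a specified counter is zero, and otherwise subtracts one from that counter and passes to another. There is also a halting instruction. We use Minsky's theorem [11]: there is a fixed machine for which it is undecidable whether it halts from a given initial value of the counters.

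**THEOREM 3.6** *For every $\varepsilon\in(0,1)$ there is a fixed problem (1.3), with rational $A$ and with all Hessians of $\Phi$ having condition number at most $1+\varepsilon$, for which the following hold.*

(a) *No algorithm decides, given a rational starting point, whether the restarted BFGS method terminates.*

(b) *Among the terminating runs from rational starting points, the number of iterations is not bounded by any computable function of the encoding length of the starting point.*

*Both statements remain true for starting points restricted to any neighborhood of the solution, and for steepest descent with exact line search.*

*Proof.* Take Minsky's machine, and append two loops that empty its counters before it halts. We represent a configuration by a vector $\sigma=(s,c,e)$:

- for each nonhalting instruction $q$, $s_q=1$ if $q$ is the current instruction, and $s_q=0$ otherwise;
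- $c_1,c_2$ are the counters;
- for each test $q$, acting on counter $j(q)$, $e_q=(s_q-c_{j(q)})_+$.

Thus $e_q=1$ precisely when $q$ is current and its counter is zero, and $e_q=0$ otherwise. The next configuration has

$$s^+_{q'}=\sum_{\substack{\text{increments }q\\ \text{leading to }q'}}s_q+\sum_{\substack{\text{tests }q\text{ leading}\\ \text{to }q'\text{ on zero}}}e_q+\sum_{\substack{\text{tests }q\text{ leading}\\ \text{to }q'\text{ otherwise}}}(s_q-e_q),$$

$$c_j^+=c_j+\sum_{\text{increments }q\text{ of }j}s_q-\sum_{\text{tests }q\text{ of }j}(s_q-e_q),\qquad e_q^+=\big(s^+_q-c^+_{j(q)}\big)_+.$$

The values $s^+$ and $c^+$ are nonnegative and are linear in $\sigma$. Hence the transition has the form (3.5) with an integer matrix $W$. Moreover, $\sigma=0$ exactly when the machine has halted.

Apply Theorem 3.4 with $\varepsilon/3$ in place of $\varepsilon$. It gives a fixed problem and a rational starting point, computable from the initial counters, from which the method terminates if and only if the machine halts. This proves (a).

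For starting points of this form, Theorem 3.4 also shows that all iterates are rational and computable. A computable bound as in (b) would therefore decide the halting problem. The final statement follows from homogeneity and Lemma 2.1. ∎

## 4. CONCLUSIONS

The alternation between two polyhedra reported in [16] is only the simplest way for the restarted method to fail to terminate. Cycles of every length $p\ge3$ can be attracting, and the method can carry out an arbitrary computation while converging to the solution. By Theorem 3.6, the nondegeneracy hypothesis in the termination theorem of [16] cannot be replaced by any decidable condition on the problem and starting point that is both necessary and sufficient.

Nearly degenerate problems inherit this behavior for a long time. In (1.3), introduce a linear term with $b_i=\beta>0$ for $i\le N$ and $b_i=0$ otherwise. The solution is still $0$, but it is now nondegenerate, so the method terminates. The exact steepest descent step is continuous in $x$ and $\beta$, and the sign changes that force our restarts are strict. Any finite part of a nonterminating run in Section 3 is therefore reproduced to any accuracy, with all its restarts, when $\beta$ is small enough.

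The results have limits. The starting points in Theorems 3.4–3.6 are special, and we make no claim that those runs survive rounding errors. Only Theorem 3.3 concerns an open set. The well-conditioned matrices in Theorems 3.4 and 3.6 are the Hessians of $\Phi$; the matrix $A$ itself may be poorly conditioned. We have not tried to minimize the dimension.

### Directions of Future Research

**Low dimensions.** Proposition 2.2 rules out aperiodic runs in two variables. The least dimension in which they occur, and the least in which termination is undecidable, remain to be found.

**Typical behavior.** We have not determined whether aperiodic runs can arise from a set of starting points of positive measure.

**Omitting the restart.** Our constructions rely on a restart at every step. They say nothing about the BFGS method without restarts on the splines (1.2).

## REFERENCES

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method,* Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.

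[2] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis, *Deciding stability and mortality of piecewise affine dynamical systems,* Theoret. Comput. Sci., 255 (2001), pp. 687–696.

[3] V. Chatziafratis, T. Roughgarden, and J. R. Wang, *On the computational power of online gradient descent,* in Proc. Conference on Learning Theory, 2019.

[4] K. van den Doel and U. Ascher, *The chaotic nature of faster gradient descent methods,* J. Sci. Comput., 51 (2012), pp. 560–581.

[5] G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method,* Numer. Math., 11 (1968), pp. 57–76.

[6] W. Li, *A conjugate gradient method for the unconstrained minimization of strictly convex quadratic splines,* Math. Programming, 72 (1996), pp. 17–32.

[7] W. Li and J. Swetits, *A Newton method for convex regression, data smoothing, and quadratic programming with bounded constraints,* SIAM J. Optim., 3 (1993), pp. 466–488.

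[8] W. Li and J. Swetits, *A new algorithm for solving strictly convex quadratic programs,* SIAM J. Optim., 7 (1997), pp. 595–619.

[9] Y. Li and Q. Wang, *Counterexamples to R-superlinear convergence of cyclic steepest descent,* arXiv:2610.00939, 2026.

[10] B. Liu, C. Li, and Z. Wen, *The minimum Q-order of BFGS with exact line search is one,* arXiv:2609.00596, 2026.

[11] M. L. Minsky, *Computation: Finite and Infinite Machines,* Prentice-Hall, Englewood Cliffs, NJ, 1967.

[12] W. Shang, K. Sohn, D. Almeida, and H. Lee, *Understanding and improving convolutional neural networks via concatenated rectified linear units,* in Proc. International Conference on Machine Learning, 2016.

[13] H. T. Siegelmann and E. D. Sontag, *On the computational power of neural nets,* J. Comput. System Sci., 50 (1995), pp. 132–150.

[14] J. Šíma and P. Orponen, *Continuous-time symmetric Hopfield nets are computationally universal,* Neural Comput., 15 (2003), pp. 693–733.

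[15] *The true complexity of gradient descent,* preprint, arXiv:2612.45146.

[16] W. H. Thomas II, *On the Use of Quasi-Newton Methods for the Minimization of Convex Quadratic Splines,* Ph.D. dissertation, Old Dominion University, Norfolk, VA, 2007.

[17] J. Xu and J. Hu, *A counterexample to a three-step convergence bound for BFGS with exact line search,* arXiv:2611.02719, 2026.
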